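# Perfect Misclassification with Independent Coordinates

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the coordinates of an observation vector are independent, it is natural to estimate each marginal density and classify by the product of the estimates. We ask when this rule can be wrong on every class with probability tending to one as the dimension grows, the number $m$ of training vectors per class being fixed. For $m\ge2$ it happens with Gaussian Parzen estimates, two classes, and identically distributed coordinates arbitrarily close to normal, although the Parzen rule that ignores independence is perfect on the same data. For bounded coordinates whose distributions repeat periodically, we characterize the estimators with locally bounded logarithm for which it never happens, whatever the number of classes. They are the conditional densities of exchangeable, possibly improper, laws satisfying a convexity condition. For $m\ge2$, the only linear ones on $[0,1]$ with kernel bounded away from zero and infinity are histograms. Among fixed, positive, continuous, symmetric unimodal Parzen windows with $m\ge2$, exponential tails are the lightest that can avoid the failure with two classes. No log-concave such window avoids it with three classes once $m\ge4$.**

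## I. Introduction

Van Ness [1], following Chandrasekaran and Jain [2], studied classification with $N$ independent coordinates and a fixed amount of training data. He asked when the probability $P_c$ of correct classification tends to one with $N$, and he gave an example with estimated densities in which $P_c\to\frac12$. He also pointed out that the Gaussian Parzen estimate of a joint density does not factor. A user who knows the coordinates to be independent would instead multiply estimates of the marginals, as in the kernel naive Bayes classifier [3].

We ask about the other end of the scale. *Can the correct assumption of independence drive $P_c$ to zero, and which density estimators make this impossible?*

The familiar failures in high dimensions stop at chance level: noise swamps the signal [4], or all objects are assigned to one class [5]. Kowalczyk and Chapelle [6] obtained performance below chance for data with specially arranged similarities. For one training point per class, Bleakley and Ramdas [7] showed that the nearest neighbor rule can be worse than chance, and they constructed other rules that always beat it. Bias-corrected distance rules can discriminate perfectly under separation conditions [8]. None of these results determines which density estimates can be trusted in the product rule.

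Section III shows that $P_c\to0$ does occur with the Gaussian window. Section IV contains the main result, a necessary and sufficient condition on the estimator for this to be impossible in every bounded periodic problem. Section V solves the condition for linear estimators, and Section VI treats Parzen windows with few classes. Related results and borrowed techniques are credited where they arise.

## II. Notation and the Product Rule

The sample space of a coordinate is either the real line or $[0,1]$. Fix $m\ge1$. An *estimator* is a positive Borel function $p(x\mid y_1,\dots,y_m)$ that is a density in $x$ and is symmetric in the $y_j$. We assume that $\ell=\ln p$ is bounded on bounded sets.

A *window* is a continuous, positive, even density $h$ that is nonincreasing on $[0,\infty)$. It does not depend on the data. Its Parzen estimator is

$$p(x\mid y_1,\dots,y_m)=\frac1m\sum_{j=1}^m h(x-y_j).$$

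Writing $\psi=-\ln h$, we have

$$-\ln m\le \ell(x\mid y_1,\dots,y_m)+\psi\big(\min_j|x-y_j|\big)\le0. \tag{2a}$$

There are $K\ge2$ equally likely classes. In class $C_k$ the coordinates are independent and the $i$th has distribution $P_k^{(i)}$. Except in Section III, distributions have bounded support. Each class supplies $m$ independent training vectors, and $Y_k^{(i)}$ denotes the list of their $i$th coordinates. The *product rule* assigns a new vector $X$ to the class with the largest score

$$S_k=\sum_{i=1}^N\ell(X_i\mid Y_k^{(i)}),$$

ties being broken uniformly at random. As in [1], $P_c$ includes the average over the training data.

A problem is *periodic* if the $P_k^{(i)}$ are periodic in $i$. An estimator is *$K$-safe* if no periodic problem with $K$ classes has $P_c\to0$. It is *safe* if it is $K$-safe for every $K\ge2$.

Put $\ell_P(x)=\int\ell(x\mid y)\,P^m(dy)$. The counterparts of the information $I$ and the divergence $J$ of [1] are

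$$I_m(P:Q)=\int(\ell_P-\ell_Q)\,dP,\qquad J_m(P,Q)=I_m(P:Q)+I_m(Q:P).$$

A *contrast* is a finite signed measure with bounded support and total mass zero. For contrasts $\phi,\chi$, a list $s$ of $m-1$ points, and a distribution $R$, let

$$A_s(\phi,\chi)=\iint\ell(x\mid y,s)\,\phi(dx)\chi(dy),\qquad A_R=\int A_s\,R^{m-1}(ds).$$

These forms extend bilinearly to complex contrasts. We write $A_0$ when all entries of $s$ are zero; this is also $A_R$ for the point mass $R=\delta_0$. Differentiating $\ell_{Q+t(P-Q)}$ in $t$ gives

$$J_m(P,Q)=m\int_0^1A_{Q+t(P-Q)}(P-Q,P-Q)\,dt. \tag{2b}$$

The next proposition connects safety with cyclic monotonicity in the sense of Rockafellar [9]. The test by roots of unity is that of Asplund [10].

*Proposition 1:* Let $\omega=e^{2\pi\mathrm i/K}$, and read subscripts modulo $K$.

1) If there are distributions with

$$\sum_{k=1}^K I_m(P_k:P_{k+1})<0, \tag{2c}$$

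then $P_c\to0$ exponentially fast in some problem with $K$ classes and period $K$.

2) Such distributions exist if $\operatorname{Re}[(1-\omega)A_R(\bar\phi,\phi)]<0$ for some $R$ and some complex contrast $\phi$, which must be real when $K=2$.

In particular, if $A_R(\phi,\phi)<0$ for a real $\phi$, the estimator is not $K$-safe for any $K$.

*Proof:* 1) Take $P_k^{(i)}=P_{k+i}$. When $X$ comes from $C_k$, the difference $S_k-S_{k+1}$ is a sum of bounded independent terms. Over each period their means add up to the left side of (2c). Apply Hoeffding's inequality.

2) Mix into $R$ a small multiple of the normalized variation $|\phi|$. This preserves the strict inequality. With $\phi_k=\operatorname{Re}(\omega^k\phi)$, the measures $P_k=R+\varepsilon\phi_k$ are then distributions for small $\varepsilon>0$. Since $\sum_k(\ell_{P_k}-\ell_{P_{k+1}})=0$, the sum in (2c) equals

$$\varepsilon\sum_k\int(\ell_{P_k}-\ell_{P_{k+1}})\,d\phi_k=m\varepsilon^2\sum_kA_R(\phi_k,\phi_k-\phi_{k+1})+O(\varepsilon^3).$$

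The last sum is $4A_R(\phi,\phi)$ if $K=2$. If $K\ge3$, then $\sum_k\omega^{2k}=0$, and the sum is $\frac K2\operatorname{Re}[(1-\omega)A_R(\bar\phi,\phi)]$. Q.E.D.

If $p$ is continuous, (2c) survives small weak perturbations within a bounded interval. The $P_k$ can then be taken distinct and with smooth densities, so that the Bayes rule with known densities has $P_c\to1$.

## III. A Counterexample

We compare the product rule with the *joint Parzen rule* described in [1, Sec. V]. The latter chooses the class that maximizes $\sum_j\exp(-\|X-Y_j\|^2/2\sigma^2)$, the sum being over the training vectors of that class.

*Theorem 1:* Let $r$ be the standard normal density, and let $M\ge2$ and $\sigma_0>0$. There is a smooth function $u$ with compact support such that the following holds for all sufficiently small $\varepsilon>0$. Let every coordinate have density

$$f=r+\varepsilon u'\ \text{ in }C_1,\qquad g=r-\varepsilon u'\ \text{ in }C_2.$$

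Then for all $2\le m\le M$ and every Gaussian window of standard deviation $0<\sigma\le\sigma_0$, the product rule has $P_c\to0$ and the joint Parzen rule has $P_c\to1$.

*Proof:* Here $\ell$ grows at most quadratically, so $I_m$, $J_m$, and (2b) remain valid for densities with finite variance. Let $b\ge0$ be smooth, nonzero, and supported in $(-1,1)$. Put

$$u(x)=b(|x|-L)+b(|x|-2L),\qquad \phi(dx)=u'(x)\,dx.$$

Let $s$ consist of $m-1$ independent standard normal variables, let $Z$ be the largest, and let $d(x)=\min_j|x-s_j|$. By (2a),

$$2\sigma^2A_r(\phi,\phi)=-E\iint\min(d(x),|x-y|)^2\,\phi(dx)\phi(dy)+O(1) \tag{3a}$$

as $L\to\infty$, uniformly in $m\le M$ and $\sigma\le\sigma_0$.

The integrand is $O(L^2)$, so the event $\max_j|s_j|>L/2$ contributes $o(1)$. Exclude this event. By symmetry it suffices to consider $x>0$, where $d(x)=x-Z$ on the support of $\phi$. For large $L$ there are three cases.

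1) If $y<0$, the minimum is $d(x)$, and the integral over $y<0$ vanishes.

2) If $x$ and $y$ lie in the same bump of $u$, or if $x$ is near $2L$ and $y$ is near $L$, the minimum is $|x-y|$. Each such block integrates to $-2(\int b)^2=O(1)$.

3) If $x=L+\alpha$ and $y=2L+\beta$ with $|\alpha|,|\beta|<1$, the integrand is

$$L^2+2L\min(\alpha-Z,\beta-\alpha)+O(1+Z^2).$$

In the third case $L^2$ integrates to zero, and the excluded event can be restored at a cost of $o(1)$. If $p_Z$ is the density of $Z$, then

$$\partial_\alpha\partial_\beta\,E\min(\alpha-Z,\beta-\alpha)=2p_Z(2\alpha-\beta).$$

Integrating by parts in both variables and adding the part $x<0$, we find

$$2\sigma^2A_r(\phi,\phi)=-8L\iint p_Z(2\alpha-\beta)\,b(\alpha)b(\beta)\,d\alpha\,d\beta+O(1).$$

Fix $L$ so that this is at most $-1$ for all $m$ and $\sigma$ in the stated range. By (2a), $2\sigma^2A_s(\phi,\phi)$ is bounded uniformly in $s$, $m$, and $\sigma$. Hence $A_{r+tu'}(\phi,\phi)<0$ for all $|t|\le\varepsilon$ if $\varepsilon$ is small, and (2b) gives $J_m(f,g)<0$. Since $g(x)=f(-x)$,

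$$I_m(f:g)=I_m(g:f)=\tfrac12J_m(f,g)<0.$$

By the law of large numbers, the product rule misclassifies both classes with probability tending to one.

The densities $f$ and $g$ have a common variance $v$, and their means differ by $\Delta=2\varepsilon\int u>0$. Thus $N^{-1}\|X-Y_j\|^2$ tends to $2v$ if $Y_j$ belongs to the class of $X$, and to $2v+\Delta^2$ otherwise, as in [5]. The joint Parzen rule therefore has $P_c\to1$. Q.E.D.

For small $\varepsilon$ both densities are smooth and log-concave, and $\sigma_0$ is arbitrary. The failure therefore requires neither outliers nor a small bandwidth.

## IV. Safe Estimators

*Theorem 2:* For any estimator the following are equivalent.

1) The estimator is safe.

2) For every $R$, the form $A_R$ is symmetric and nonnegative definite on real contrasts.

3) There is a symmetric Borel function $U$ of $m+1$ variables, bounded on bounded sets, such that

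$$p(x\mid y_1,\dots,y_m)=\frac{e^{U(x,y_1,\dots,y_m)}}{\int e^{U(z,y_1,\dots,y_m)}\,dz} \tag{4a}$$

and such that $\Psi(P)=\frac1{m+1}\int U\,dP^{m+1}$ is convex in $P$.

When these hold, every $A_s$ is symmetric. Moreover, every periodic problem with $K$ classes has $\liminf P_c\ge K^{-2}2^{-K}$ as $N$ runs through the multiples of the period.

Equation (4a) says that $p$ is the predictive density of an exchangeable, possibly improper, law for the new point and the training points together. The construction of $U$ below is Brook's [11]. The use of a convex potential is familiar from [9] and from proper scoring rules [12]. However, we do not require the score to be proper, or fair in the sense of [13], and $I_m(P:Q)$ may be negative.

*Proof:* Assume 1). Proposition 1 gives $A_R(\phi,\phi)\ge0$ for real $\phi$. For real $\phi,\chi$ let $q=A_R(\phi-\mathrm i\chi,\phi+\mathrm i\chi)$. Then $\operatorname{Re}[K(1-\omega)q]\ge0$ for all $K\ge3$. Since $K(1-\omega)\to-2\pi\mathrm i$,

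$$0\le\operatorname{Im}q=A_R(\phi,\chi)-A_R(\chi,\phi).$$

Interchanging $\phi$ and $\chi$ proves 2).

Assume 2). Take $R=\sum_jt_j\delta_{s_j}$ and compare coefficients of $t_1\cdots t_{m-1}$ in the homogeneous identity $A_R(\phi,\chi)=A_R(\chi,\phi)$. This shows that every $A_s$ is symmetric. Define

$$U(x_0,\dots,x_m)=\sum_{j=0}^m\big[\ell(x_j\mid x_0,\dots,x_{j-1},0,\dots,0)-\ell(0\mid x_0,\dots,x_{j-1},0,\dots,0)\big],$$

where each list is padded with zeros to length $m$. For $j<m$, let $s$ be $(x_0,\dots,x_{j-1})$ padded to length $m-1$. Terms $j$ and $j+1$ add up to

$$A_s(\delta_{x_{j+1}}-\delta_0,\delta_{x_j}-\delta_0)+\ell(x_j\mid0,s)+\ell(x_{j+1}\mid0,s)-2\ell(0\mid0,s).$$

This is symmetric in $x_j$ and $x_{j+1}$, and so are the other terms. Hence $U$ is symmetric. Only the last term involves $x_m$, so $U(x,y)-\ell(x\mid y)$ does not depend on $x$, which is (4a). The second derivative of $\Psi(Q+t\phi)$ in $t$ is $mA_{Q+t\phi}(\phi,\phi)\ge0$. This proves 3).

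Assume 3), and write $\ell(x\mid y)=U(x,y)-a(y)$. Put

$$U_P(x)=\int U(x,y)\,P^m(dy),\qquad c(P)=m\Psi(P)-\int a\,dP^m,$$

$$B(P,Q)=\Psi(P)-\Psi(Q)-\int U_Q\,d(P-Q).$$

The derivative of $\Psi$ at $Q$ is $U_Q$, so $B\ge0$ by convexity. Using $\int U_P\,dP=(m+1)\Psi(P)$, we obtain

$$I_m(P:Q)=B(P,Q)+c(P)-c(Q). \tag{4b}$$

If $B(P,Q)=0$, then $P$ minimizes $B(\cdot,Q)$. Differentiating in the direction $\delta_x-P$ shows that $U_P-U_Q$ is everywhere at least its $P$-mean. Therefore

$$B(P,Q)=0\quad\Longrightarrow\quad\ell_P-\ell_Q\text{ is constant }P\text{-almost surely}. \tag{4c}$$

Now take a periodic problem. Choose $k$ to maximize the sum of $c(P_k^{(i)})$ over one period, and let $X$ come from $C_k$. Let $V_l$ be the contribution of one period to $S_l$. By (4b), $E(V_k-V_l)\ge0$ for every $l$. Where the inequality is strict, $P\{S_k>S_l\}\to1$.

Where equality holds, $B(P_k^{(i)},P_l^{(i)})=0$ for all $i$. Then (4c) gives $E(V_k-V_l\mid X)=0$, so that

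$$V_k-V_l=\xi_k-\xi_l,\qquad\text{where }\xi_l=V_l-E(V_l\mid X).$$

Given $X$, the $\xi_l$ are centered and independent, because they use different training sets. They are thus uncorrelated. Those with variance zero vanish almost surely. The normalized sums of the others over $n$ periods converge jointly to independent centered normal variables.

Consider the event that the sum of the $\xi_k$ is nonnegative while the sum of the $\xi_l$ is nonpositive for each $l\ne k$. Its limiting probability is at least $2^{-K}$. On this event $S_k$ is maximal, apart from a set of vanishing probability. Tie breaking and the prior probability of $C_k$ each cost at most a factor $K$. This gives the stated bound, and hence 1). Q.E.D.

*Example 1*

The normal density with mean $\bar y$ and fixed variance $\sigma^2$ is the type of estimate used in [1, Example 2]. It has

$$A_s(\phi,\chi)=\frac1{m\sigma^2}\int x\,d\phi\int y\,d\chi,$$

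so it is safe.

Now let $m\ge2$ and estimate the variance by $\tau+m^{-1}\sum(y_j-\bar y)^2$, where $\tau>0$. For the sample $(y,0,\dots,0)$ this is $v(y)=\tau+(m-1)y^2/m^2$. If $\int x\,d\phi=0$, then

$$A_0(\phi,\phi)=-\tfrac12\int x^2\,d\phi\int v^{-1}\,d\phi .$$

The functions $1,y,y^2,1/v(y)$ are linearly independent, so both integrals can be made equal to one. This estimator is not $K$-safe for any $K$.

The Student predictive density (cf. [14]) also adapts to the variance, yet it is safe. It has the form (4a) with $U=-\beta\ln z$, where $\beta>\frac12$ and $z=\tau+\sum_{j=0}^m(x_j-\bar x)^2$. As a function of two of its arguments, $z=\alpha(x)+\alpha(y)-2xy/(m+1)$ for some function $\alpha$. Hence $e^{-tz}$ is a nonnegative definite kernel for each $t>0$. Condition 2) follows from $-\ln z=\int_0^\infty(e^{-tz}-e^{-t})\,dt/t$.

## V. Linear Estimators

West [15] observed that kernel estimates generally fail to be coherent predictive densities. Theorem 2 turns such incoherence into perfect misclassification.

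*Corollary 1:* If $m\ge2$, no window gives a safe Parzen estimator.

*Proof:* Choose $x>0$ with $h(x)>h(2x)$, and put $h_j=h(jx)$ and $n=m-1$. Symmetry of $A_0$ on the contrasts $\delta_x-\delta_0$ and $\delta_{2x}-\delta_0$ would give

$$(h_1+nh_2)(h_2+nh_0)=mh_2(h_1+nh_0).$$

But the left side exceeds the right by $n(h_1-h_2)(h_0-h_2)>0$. Q.E.D.

We next allow the shape of the window to vary with the training point.

*Theorem 3:* Let $m\ge2$. On $[0,1]$ let $p(x\mid y_1,\dots,y_m)=m^{-1}\sum_jw(x,y_j)$, where $w$ is Borel, is a density in $x$, and is bounded away from zero and infinity. If $p$ is safe, then for almost all $(x,y)$

$$w(x,y)=\nu(x)\Big[1-\lambda+\lambda\sum_B\frac{1_B(x)1_B(y)}{\nu(B)}\Big]. \tag{5a}$$

Here $\nu$ is a density, $0\le\lambda<1$, and $B$ runs over a finite partition of $[0,1]$ with $\nu(B)=\int_B\nu>0$. Conversely, $p$ is safe if (5a) holds everywhere.

Thus $p$ is a histogram shrunk toward $\nu$. The closest earlier result is that of Sariev and Savov [16, Theorem 3.10], who derive a partition structure for infinite exchangeable urn sequences. A related rigidity theorem for reversible population processes is in [17]. In our setting there are only $m+1$ exchangeable variables, and the linear formula is available at a single sample size.

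*Proof:* By Theorem 2, $e^U$ is proportional to the density of an exchangeable vector $(X_0,\dots,X_m)$, and this density is bounded away from zero and infinity. Let $\nu$ be the marginal density. On $L^2(\nu)$ define

$$Te(y)=E[e(X_0)\mid X_1=y],\qquad We(y)=\int e(x)w(x,y)\,dx.$$

The Markov operator $T$ has a symmetric kernel bounded away from zero and infinity. It is therefore compact and self-adjoint. Its eigenvalues on functions of mean zero lie in $(-1,1)$, and its eigenfunctions with nonzero eigenvalue are bounded. Since $\operatorname{var}\sum_{j=0}^me(X_j)\ge0$, every eigenvalue is at least $-1/m$. In particular $I+(m-1)T$ is invertible.

By (4a),

$$E[e(X_0)\mid X_1,\dots,X_m]=\frac1m\sum_{j=1}^mWe(X_j). \tag{5b}$$

Conditioning on $X_1$ gives $mT=(I+(m-1)T)W$. Thus

$$Te=ce\quad\Longrightarrow\quad We=\frac{mc}{1+(m-1)c}\,e. \tag{5c}$$

Let $e_1,e_2,e_3$ be eigenfunctions of mean zero with eigenvalues $c_1,c_2,c_3$, where $c_1c_2\ne0$. Put

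$$t=E\,e_1(X_0)e_2(X_1)e_3(X_2),\qquad\tau=\int e_1e_2e_3\,\nu\,dx.$$

Integrating out $X_0$ by (5b) and (5c), we get

$$(1+(m-1)c_1)\,t=c_1\big[(c_2+c_3)\tau+(m-2)t\big],$$

that is, $(1+c_1)t=c_1(c_2+c_3)\tau$. By exchangeability the subscripts may be permuted. Eliminating $t$ between two of these equations gives

$$\tau\,(c_i-c_j)(c_k-c_ic_j)=0\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$

Suppose that $\tau\ne0$ and the eigenvalues are not all equal. Then some $c_i$ differs from both of the others, so $c_k=c_ic_j$ and $c_j=c_ic_k$. Since $|c_i|<1$, this forces $c_j=c_k=0$, contrary to $c_1c_2\ne0$. Hence $\tau=0$ unless $c_1=c_2=c_3$.

For a nonzero eigenvalue $c$, let $E_c$ be its eigenspace among functions of mean zero. The eigenfunctions are complete, so the product of two members of $E_c$ lies in $\mathbb R\oplus E_c$.

If there were distinct nonzero eigenvalues $c_1,c_2$, then $e_1e_2$ would be orthogonal to the constants and to every $e_3$, and so would vanish. But $e_1^2\in\mathbb R\oplus E_{c_1}$ and $e_2^2\in\mathbb R\oplus E_{c_2}$ give

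$$\int e_1^2e_2^2\,\nu\,dx=\int e_1^2\,\nu\,dx\int e_2^2\,\nu\,dx>0.$$

There is therefore at most one nonzero eigenvalue $c$.

If there is none, (5a) holds with $\lambda=0$. Otherwise $\mathbb R\oplus E_c$ is a finite-dimensional algebra of bounded functions containing the constants. Each member satisfies a polynomial equation and so takes finitely many values. The algebra thus consists of the functions constant on the cells of a finite partition. Now (5c) gives (5a) with $\lambda=mc/(1+(m-1)c)<1$.

For a kernel of the form (5a), and $x\in B$, the estimate is $\nu(x)[1-\lambda+\lambda n_B/(m\nu(B))]$, where $n_B$ counts the training points in $B$. Hence

$$A_s(\phi,\chi)=\sum_B\gamma_B(s)\,\phi(B)\chi(B),$$

and every $\gamma_B(s)$ has the sign of $\lambda$. Applying Theorem 2 with absolutely continuous $R$ and $\phi$ excludes $\lambda<0$. The same formula proves the converse. Q.E.D.

*Example 2*

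A continuous nonparametric estimate can be safe if it is nonlinear. Fix $b>0$ and let $n_z$ count the training points in $I_z=[z,z+b)$. On $[0,1]$ put

$$p(x\mid y_1,\dots,y_m)\propto\exp\Big\{\frac1b\int_{x-b}^x\ln(1+n_z)\,dz\Big\}.$$

Then $A_s(\phi,\chi)=b^{-1}\int\gamma_z(s)\,\phi(I_z)\chi(I_z)\,dz$ with $\gamma_z(s)>0$, so $p$ is safe. This is the averaged shifted histogram [18], with one count added to each cell and a geometric mean in place of the arithmetic mean.

## VI. Parzen Windows with Few Classes

Corollary 1 does not say how many classes are needed. For light tails, two are enough.

*Theorem 4:* Let $m\ge2$. If the Parzen estimator with window $h$ is $K$-safe for some $K\ge2$, then $h(n-1)/h(n)$ is bounded over the positive integers. In particular, $h(x)\ge ae^{-b|x|}$ for some $a,b>0$.

*Proof:* Put $d_n=\psi(n)-\psi(n-1)$. For an integer $L\ge2$ and $t\in\{0,2\}$, let

$$\phi=\delta_L-\delta_{L+1},\qquad\chi=\delta_{2L+t}-\delta_{2L+t+1}.$$

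By (2a), the kernel of $A_0$ is $-\psi(\min(|x|,|x-y|))+O(1)$. Hence $A_0(\phi,\phi)$ and $A_0(\chi,\chi)$ are bounded in $L$. Proposition 1 gives $A_0(\phi\pm\chi,\phi\pm\chi)\ge0$, so $A_0(\phi,\chi)+A_0(\chi,\phi)$ is also bounded.

Up to sign and a bounded error, this sum is

$$\Gamma(0,t)-\Gamma(0,t+1)-\Gamma(1,t)+\Gamma(1,t+1),$$

where

$$\Gamma(\alpha,\beta)=\psi\big(L+\min(\alpha,\beta-\alpha)\big)+\psi(L+\beta-\alpha).$$

Its value is $2d_L-d_{L+1}$ for $t=0$ and $d_{L+2}-d_{L+3}$ for $t=2$. Thus both $2d_n-d_{n+1}$ and $d_n-d_{n+1}$ are bounded, and so is their difference $d_n$. Q.E.D.

The exponential rate cannot be improved, as the Laplace window shows.

*Theorem 5:* Let $h(x)=(2\sigma)^{-1}e^{-|x|/\sigma}$ and $m\ge2$. If $P$ and $Q$ have bounded support and distribution functions $F$ and $G$, then

$$J_m(P,Q)\ge\frac{2^{1-m}}{\sigma}\int(F-G)^2\,dx. \tag{6a}$$

Every periodic problem with two classes has $\liminf P_c\ge\frac12$. In particular, this estimator is 2-safe.

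For $m=1$, the identity $J_1=2\sigma^{-1}\int(F-G)^2dx$ is the classical formula for the energy distance [19]. Miller [20, Theorem 4.4] proved a related property of the Laplace window in the absence of sampling: $\int\ln(h*P)\,dP$ is convex in $P$.

*Proof:* Rescale so that $\sigma=1$. Fix $s$ and put

$$v(x)=\sum_je^{-|x-s_j|},\qquad\theta(x,y)=\frac{e^{-|x-y|}}{v(x)+e^{-|x-y|}}.$$

Then $\partial_y\ell(x\mid y,s)=\operatorname{sgn}(x-y)\,\theta(x,y)$. Since $|v'|\le v$, we have almost everywhere

$$c(x,y):=-\operatorname{sgn}(x-y)\,\partial_x\theta=\theta(1-\theta)\Big[1+\operatorname{sgn}(x-y)\frac{v'(x)}{v(x)}\Big]\ge0.$$

For smooth $u$ with compact support, integration by parts in $y$ and then in $x$ gives

$$A_s(du,du)=2\int\theta(x,x)\,u(x)^2\,dx-\iint c(x,y)\,u(x)u(y)\,dx\,dy. \tag{6b}$$

We compute the two marginals of $c$. For fixed $x$, $\theta$ is a function of $|x-y|$ with derivative $-\theta(1-\theta)$. The term containing $v'$ is odd in $y-x$. Hence

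$$\int c(x,y)\,dy=2\theta(x,x).$$

Integrating the definition of $c$ on each side of $y$ gives

$$\int c(x,y)\,dx=2\theta(y,y)-\kappa_s(y),$$

where

$$\kappa_s(y)=\theta(\infty,y)+\theta(-\infty,y)=\frac{e^y}{e^y+\sum_je^{s_j}}+\frac{e^{-y}}{e^{-y}+\sum_je^{-s_j}}.$$

Using $2u(x)u(y)\le u(x)^2+u(y)^2$ in (6b), we obtain

$$A_s(du,du)\ge\tfrac12\int\kappa_s\,u^2\,dy. \tag{6c}$$

Since $\ell$ is continuous, (6c) extends by mollification to $u=F-G$.

If all the $s_j$ lie on one side of $y$, then $\kappa_s(y)\ge1/m$. With $q=R(-\infty,y]$, it follows that

$$\int\kappa_s(y)\,R^{m-1}(ds)\ge\frac{q^{m-1}+(1-q)^{m-1}}m\ge\frac{2^{2-m}}m .$$

Together with (2b) and (6c), this proves (6a).

In a periodic problem with distinct classes, the sum of $J_m$ over a period is positive. So is at least one of the two corresponding sums of $I_m$. By the law of large numbers, that class is recognized with probability tending to one. If the classes coincide, $P_c=\frac12$. Q.E.D.

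A third class removes this protection.

*Theorem 6:* Suppose that $h$ is a window with $\psi(x)/x\to c\in(0,\infty]$ as $x\to\infty$. This holds for every log-concave window. If $K\ge3$ and

$$\sin(\pi/K)<1-2^{1-m},$$

then the Parzen estimator is not $K$-safe. In particular, if $m\ge4$, it is not $K$-safe for any $K\ge3$.

*Proof:* The hypothesis implies $m\ge2$, so Theorem 4 covers $c=\infty$. Let $c<\infty$. Take $R=\frac12(\delta_0+\delta_1)$ and $\phi=du$, where $u$ is smooth, complex, and compactly supported in $(0,1)$. Dilate $R$ and $\phi$ by a factor $L$ to obtain $R_L$ and $\phi_L$. By (2a), as $L\to\infty$,

$$\frac{A_{R_L}(\bar\phi_L,\phi_L)}{cL}\to q(u):=-E\iint\min(d(x),|x-y|)\,\bar u'(x)u'(y)\,dx\,dy.$$

Here $s$ has distribution $R^{m-1}$, $s(x)$ is its entry nearest to $x$, and $d(x)=|x-s(x)|$. Now

$$-\int\min(d(x),|x-y|)\,u'(y)\,dy=\int_x^{x+d(x)}u-\int_{x-d(x)}^xu,$$

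and the derivative of this in $x$ is $2u(2x-s(x))-2u(x)$ almost everywhere.

With probability $\rho=1-2^{1-m}$, the point $s(x)$ is the endpoint of $[0,1]$ nearer to $x$. Otherwise $2x-s(x)$ lies outside $[0,1]$. Integration by parts therefore gives

$$q(u)=2\int_0^1|u|^2\,dx-2\rho\int_0^1\bar u(x)\,u(2x\bmod1)\,dx.$$

This expression is continuous on $L^2(0,1)$. By Proposition 1 and approximation, it suffices to find $u\in L^2(0,1)$ with $\operatorname{Re}[(1-\omega)q(u)]<0$.

Choose $\zeta$ of modulus one with $(1-\omega)\zeta=2\sin(\pi/K)$, and let

$$u_n(x)=n^{-1/2}\sum_{j=1}^n\zeta^{-j}\exp(2\pi\mathrm i\,2^jx).$$

By orthogonality, $q(u_n)=2-2\rho\zeta(n-1)/n$. Hence

$$\operatorname{Re}[(1-\omega)q(u_n)]\to4\sin(\pi/K)\,\big[\sin(\pi/K)-\rho\big]<0.$$

The last assertion follows from $\sin(\pi/3)<7/8$. Q.E.D.

*Corollary 2:* For $m\ge4$ and any fixed bandwidth, the Parzen estimator with the Laplace window is $K$-safe if and only if $K=2$.

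## VII. Conclusions

With a fixed training size, making use of true independence can change a perfect classifier into one that is perfectly wrong. For bounded periodic problems with equal training sizes, this is excluded for every number of classes exactly when the estimate is an exchangeable predictive density with a convex potential. Shrunken histograms, their geometric averages, and Student predictive densities have this property. Parzen estimates based on two or more points do not.

Some questions remain for a fixed number of classes. Theorem 4 gives a necessary condition only, and we have not decided whether heavy-tailed windows such as the Cauchy are 2-safe. Nor have we determined exactly how many classes the Laplace window tolerates when $m$ is 2 or 3. It would be of particular interest to know whether any window is 3-safe for every $m$.
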